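# On the computational complexity of the partition distribution of stick-breaking priors

Claude

*Autonomous unpublished manuscript*

**Abstract**

Clustering and prediction under a discrete nonparametric prior are governed by its exchangeable partition probability function. The Dirichlet and Pitman–Yor processes have product formulae for this function, while other priors with independent stick-breaking weights are generally regarded as intractable. We prove this intractability for two classes. For independent and identically distributed weights satisfying an analyticity condition, met by the beta, logit-normal and probit-normal laws, evaluating the function to a prescribed number of digits is #P-hard unless the prior is a Dirichlet process. For independent beta$(a,b+(i-1)d)$ weights with rational $a,b>0$ and $d\ge0$, it is #P-hard unless the prior is a Dirichlet or Pitman–Yor process. Both results hold with the sample size written in unary, and both extend to the prediction rule.

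*Key words and phrases:* Bayesian nonparametrics; Dirichlet process; Exchangeable partition probability function; #P-hardness; Size-biased permutation; Stick-breaking.

## 1 Introduction

### 1.1 Stick-breaking priors and their partitions

Stick-breaking is the most direct way to specify a discrete random probability measure [9, 18]. Given random variables $V_i$ in $(0,1)$, put
$$P_i=V_i\prod_{l<i}(1-V_l),\qquad i\ge1,$$
and suppose that $\sum_iP_i=1$ almost surely. Attach these masses to independent draws from a non-atomic distribution. The ties in a sample of size $n$ from the resulting measure define a random partition. A given partition with block sizes $n_1,\dots,n_k$ has probability
$$p(n_1,\dots,n_k)=\sum_{i_1,\dots,i_k\ \mathrm{distinct}}\mathbb E\big(P_{i_1}^{n_1}\cdots P_{i_k}^{n_k}\big).\tag{1}$$
This is the exchangeable partition probability function (EPPF) [13]. The prediction rule, which gives the probabilities that the next observation joins a given block or starts a new one, consists of ratios of values of $p$.

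The Pitman–Yor process has independent $V_i\sim\mathrm{beta}(1-d,\theta+id)$, with $0\le d<1$ and $\theta>-d$, and
$$p(n_1,\dots,n_k)=\frac{\prod_{i=1}^{k-1}(\theta+id)}{(\theta+1)_{n-1}}\prod_{j=1}^k(1-d)_{n_j-1},\tag{2}$$
where $(x)_n$ is the ascending factorial. The case $d=0$ is the Dirichlet process.

### 1.2 Earlier work and motivation

Favaro, Lijoi and Prünster [3, Section 1.2] ask whether other priors with independent weights have a comparably tractable partition distribution or prediction rule. They attribute the lack of examples to the failure of invariance under size-biased permutation, without which they see no way to carry out the sum (1). This leads them to dependent weights and to the normalized inverse Gaussian process, whose EPPF is explicit [11].

The invariance itself is well understood. It singles out the Dirichlet process among independent and identically distributed weights [12], and the Pitman–Yor process among independent weights [14]. The latter result extends, under regularity conditions, to a weaker independence assumption [6] and to Markov weights [4]. The EPPFs of Gibbs product form have also been classified [8].

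These theorems exclude particular kinds of formula, but they leave open whether (1) could be evaluated efficiently by some other device. For identically distributed weights the available expression is a sum over the $k!$ orderings of the blocks [5, 7], which has been used for generalized Dirichlet and probit priors [17]. Otherwise one resorts to simulation [4, 10]. We know of no earlier lower bound on the cost of evaluating (1).

The difficulty in proving one is that the prior is fixed. A hard problem must be encoded in the block sizes alone, by an argument that fails at the Dirichlet process and yet works for arbitrarily small perturbations of it.

### 1.3 Two dichotomies

All integers in an input, including numerators and common denominators, are written in unary. Thus $(n_1,\dots,n_k)$ has size $n$. A function is *computable in polynomial time* if it can be evaluated within $2^{-L}$ in time polynomial in $L$ and the size of the input. It is *#P-hard* if any subroutine supplying such evaluations allows every counting problem in the class #P [19] to be solved in deterministic polynomial time. A function with both properties would give $\mathrm{FP}=\#\mathrm P$, and in particular $\mathrm P=\mathrm{NP}$. Formula (2) is computable in polynomial time when its parameters are, for instance when they are rational.

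We use two conditions on a random variable $V$ in $(0,1)$. The second implies the first.

**(M)** $\mathbb E[\{V(1-V)\}^{-\delta}]<\infty$ for some $\delta>0$.

**(A)** For some $\delta,C>0$, the variable $\log\{V/(1-V)\}$ has a density $\varphi$ that extends holomorphically to $\mathcal D_\delta=\{y:|\operatorname{Im}y|<\delta(1+|\operatorname{Re}y|)\}$ and satisfies $|\varphi(y)|\le Ce^{-\delta|y|}$ there.

Condition (A) holds for the beta, logit-normal and probit-normal laws and their finite mixtures; see Section 2.4.

**Theorem 1.1.** *Let the $V_i$ be independent copies of $V$, whose law is not $\mathrm{beta}(1,\theta)$ for any $\theta>0$.*

*(i) Under (A), the EPPF and the prediction rule are #P-hard.*

*(ii) Under (M) alone, the function (1) is finite at positive real arguments, and its evaluation at positive rational arguments is #P-hard.*

**Theorem 1.2.** *Let $a,b>0$ and $d\ge0$ be rational, and let $V_i\sim\mathrm{beta}(a,b+(i-1)d)$ be independent. If $a+d=1$, the EPPF is (2) with $\theta=b-d$. If $a+d\ne1$, the EPPF and the prediction rule are #P-hard.*

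By [12, 14], the exceptions are exactly the priors that are invariant under size-biased permutation. Unless $\mathrm{FP}=\#\mathrm P$, this invariance is therefore necessary for polynomial-time evaluation of the EPPF in the classes of Theorems 1.1(i) and 1.2. Theorem 1.1(ii) also covers discrete and singular laws. It concerns formulae that, like (2), remain valid at non-integer arguments.

A value of the EPPF is a product of $n-1$ predictive probabilities, so it suffices to prove the statements about $p$. For Theorem 1.1 we continue $p$ analytically to arguments of either sign. Poles can then appear when a set of arguments sums to zero, and the poles of highest order count partitions into zero-sum sets. We show that the residues needed for this count all vanish only in the Dirichlet case, and that the continuation can be carried out in polynomial time. Theorem 1.2 uses branch points in a similar way.

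## 2 Auxiliary results and proofs

Write $[k]=\{1,\dots,k\}$ and $\mathbf 1=(1,\dots,1)$. For a vector $z$ and a set $S$, let $z_S=(z_j)_{j\in S}$ and $z(S)=\sum_{j\in S}z_j$. In a sum over permutations $\sigma$ of $[k]$, put $A_j=\{\sigma(1),\dots,\sigma(j)\}$ and $A_0=\emptyset$.

In this section *computable* means computable in polynomial time with the help of the subroutine whose hardness is being proved. Constants $C$ depend only on the prior and may change from line to line. Finitely many rational constants are built into each reduction, so Theorem 1.1 needs no computability assumption on the law of $V$.

### 2.1 Stable interpolation

Interpolation has been used in counting reductions since [19]. We need the following classical form of it; see [20]. Let $\mathbb H=\{w:\operatorname{Re}w>0\}$.

**Lemma 2.1.** *Let $G$ be holomorphic on $\mathbb H$ with $|G|\le M$, and let $w_0,\dots,w_J\in\mathbb H$ be distinct. Put*
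$$\Pi(w)=\prod_{l=1}^J\frac{w-w_l}{w+\bar w_l},\qquad \omega_l=\frac{2\operatorname{Re}(w_0)\,\Pi(w_0)}{\Pi'(w_l)(w_0-w_l)(w_l+\bar w_0)}.$$
*Then*
$$\Big|G(w_0)-\sum_{l=1}^J\omega_lG(w_l)\Big|\le M|\Pi(w_0)|\le M\exp\Big\{-2\sum_{l=1}^J\frac{\operatorname{Re}w_0\operatorname{Re}w_l}{|w_0+\bar w_l|^2}\Big\}.\tag{3}$$

*Proof.* Integrate $2\operatorname{Re}(w_0)G(w)/\{\Pi(w)(w-w_0)(w+\bar w_0)\}$ along a vertical line tending to the imaginary axis, and close the contour on the right. On that axis $|\Pi|=1$, and $\int2\operatorname{Re}(w_0)|\mathrm iy-w_0|^{-2}dy=2\pi$. So the sum of the residues, which is $\{G(w_0)-\sum_l\omega_lG(w_l)\}/\Pi(w_0)$, has modulus at most $M$. The second inequality follows from $|w_0+\bar w_l|^2-|w_0-w_l|^2=4\operatorname{Re}w_0\operatorname{Re}w_l$. ∎

In every application the points are given by elementary formulae. Their number, their moduli, and the reciprocals of their real parts and mutual distances are polynomially bounded. Hence the $\omega_l$ are computable and $\log(1+|\omega_l|)$ is polynomially bounded, so polynomially many digits of each $G(w_l)$ suffice.

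**Lemma 2.2.** *Fix $\vartheta>0$. Let $G$ be holomorphic on $\mathbb H$, with $|G_\infty|\le M$ and $|G(w)-G_\infty|\le Me^{-\vartheta\operatorname{Re}w}$, where $M\ge2$. For every $L$ there are $J$ and computable coefficients $\omega_l$, depending only on $\vartheta,L,M$, such that*
$$\Big|G_\infty-\sum_{l=1}^J\omega_l\,G\big(\log(2+l/J)\big)\Big|\le2^{-L}.$$
*Both $J$ and $\log(1+|\omega_l|)$ are bounded by a polynomial in $L+\log M$.*

*Proof.* Take an integer $w_0\ge2$ of order $(L+\log M)/\vartheta$ with $Me^{-\vartheta w_0}\le2^{-L-1}$. With $w_l=\log(2+l/J)$, the error in (3) is at most $2Me^{-J/(3w_0)}$. ∎

### 2.2 Weighted zero-sum partitions

Our source of hardness is numerical three-dimensional matching. The input consists of $3m$ integers $u_j$, written in unary and divided into three classes of size $m$. The task is to count the partitions of the indices into zero-sum triples having one member in each class. This is #P-hard by [2, Theorem 2.4]. That theorem has a target sum, which we subtract from one class. It also allows one class to be taken without repetitions, so distinguishing equal numbers in the other classes only multiplies the count by a known product of factorials.

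Fix $r\ge3$. Call $\zeta\in\mathbb Z^r$ *generic* if, for integers $e_i\ge0$ with $1\le\sum e_i\le r$, the equation $\sum e_i\zeta_i=0$ holds exactly when all $e_i=1$. Call $x\in\mathbb R^{rm}$ *admissible* if $x(S)\ne0$ whenever $0<|S|<r$. For a symmetric function $\Phi$ of $r$ variables, put
$$Z_\Phi(x)=\sum_\pi\prod_{S\in\pi}\Phi(x_S),$$
where $\pi$ ranges over the partitions of $[rm]$ into sets of size $r$ with $x(S)=0$.

**Lemma 2.3.** *Let $\zeta$ be generic. Let $\Phi_m$, $m\ge1$, be symmetric functions that are holomorphic and bounded by $C$ on the polydisc of radius $1/2$ about $\zeta$, with $|\Phi_m(\zeta)|\ge(2m)^{-C}$. Suppose that $\Phi_m(\zeta)$ is computable, and that so is $Z_{\Phi_m}(x)$ for admissible $x\in\mathbb Q^{rm}$ with $\max|x_j|\le1+\max|\zeta_i|$. Then every function in #P is computable.*

*Proof.* Add to a matching instance $r-3$ classes of $m$ zeros. Let $\mathcal M$ be the set of partitions into zero-sum sets having one member in each of the $r$ classes. Then $|\mathcal M|$ is $(m!)^{r-3}$ times the original count.

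Put $R=1/(4+4\sum|u_j|)$, and $x_j(\tau)=\zeta_i+\tau u_j$ for $j$ in class $i$. For $0<\tau\le R$, a set of these coordinates sums to zero exactly when its $\zeta$-part and its $u$-part both do. By genericity $x(\tau)$ is admissible, and $Z_{\Phi_m}(x(\tau))$ equals
$$Z(\tau)=\sum_{\pi\in\mathcal M}\prod_{S\in\pi}\Phi_m(x_S(\tau)).$$

This function is holomorphic for $|\tau|\le R$ and bounded there by $M=(rm)!\,C^m$. With $h=R/(4J)$, Cauchy's estimate for $Z^{(J)}$ gives
$$\Big|\sum_{l=0}^J(-1)^l\binom JlZ(lh)\Big|\le h^JJ!\,M(2/R)^J\le M2^{-J}.$$
Hence $Z(0)=|\mathcal M|\,\Phi_m(\zeta)^m$ is computable from $Z(h),\dots,Z(Jh)$. Dividing by $\Phi_m(\zeta)^m$ and rounding gives $|\mathcal M|$. ∎

### 2.3 A cluster expansion and a characterization of the Dirichlet process

Let the $V_i$ be independent copies of a variable $V$ satisfying (M), with $\delta\le1$. Put
$$W=1-V,\qquad B(x,y)=\mathbb E(V^xW^y),\qquad\mu(y)=B(0,y).$$
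These functions are holomorphic for $\operatorname{Re}x,\operatorname{Re}y>-\delta$. Since $\mu'(0)<0$, we can fix a rational $\eta\in(0,\delta/2)$ such that
$$|1-\mu(y)|\ge|y|/C\qquad(|y|\le\eta).\tag{4}$$

In (1), fix the order $i_{\sigma(1)}>\dots>i_{\sigma(k)}$ and sum the geometric series over the gaps between the labels. For real $z_j>0$ this gives the formula of [5, 7],
$$p(z)=\sum_\sigma\prod_{j=1}^k\frac{B\big(z_{\sigma(j)},z(A_{j-1})\big)}{1-\mu\big(z(A_j)\big)}.\tag{5}$$
In particular $p(z)$ is finite. With $p(z_\emptyset)=1$, it satisfies
$$p(z_S)=\mu(z(S))\,p(z_S)+\sum_{j\in S}B\big(z_j,z(S)-z_j\big)\,p(z_{S\setminus\{j\}}).\tag{6}$$

Let $\Omega_k=\{z\in\mathbb C^k:\sum|z_j|<\eta\}$. Introduce commuting symbols $\epsilon_j$ with $\epsilon_j^2=0$, and write $\epsilon_S=\prod_{j\in S}\epsilon_j$. Finally put $e(s)=(1-W^s)/s$, with $e(0)=-\log W$.

**Proposition 2.4.** *There are symmetric holomorphic functions $\Lambda_r$ on $\Omega_r$, $r\ge1$, such that for positive $z\in\Omega_k$*
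$$p(z)=\sum_\pi\prod_{S\in\pi}\frac{\Lambda_{|S|}(z_S)}{z(S)},\tag{7}$$
*the sum being over all partitions of $[k]$. Moreover, throughout $\Omega_k$,*
$$1=\mathbb E\Big[\Big(1+\sum_j\epsilon_jV^{z_j}\Big)\exp\Big\{-\sum_{S\ne\emptyset}\epsilon_S\Lambda_{|S|}(z_S)\,e(z(S))\Big\}\Big].\tag{8}$$

*Proof.* At positive arguments, (7) defines symmetric functions $\Lambda_r$ recursively. It says that, for $w>0$,
$$\mathcal G(w):=\sum_S\epsilon_Sw^{z(S)}p(z_S)=\exp\Big\{\sum_{S\ne\emptyset}\epsilon_Sw^{z(S)}\frac{\Lambda_{|S|}(z_S)}{z(S)}\Big\}.$$
By (6), $\mathcal G(1)=\mathbb E\{(1+\sum_j\epsilon_jV^{z_j})\mathcal G(W)\}$. Division by $\mathcal G(1)$ gives (8) for positive $z$.

The coefficient of $\epsilon_{[k]}$ in (8) expresses $\Lambda_k(z)\,\mathbb E\{e(z([k]))\}$ as a polynomial in the $\Lambda_{|S|}(z_S)$ with $|S|<k$. The coefficients of this polynomial are expectations of products of at most one $V^{z_j}$ and of factors $e(z(S))$ over disjoint sets. Since $|e(s)|\le|\log W|\,W^{-|s|}$, these expectations are holomorphic on $\Omega_k$ by (M). By (4), $\mathbb E\{e(s)\}=\{1-\mu(s)\}/s$ has no zero for $|s|\le\eta$. By induction $\Lambda_k$ extends holomorphically to $\Omega_k$. Symmetry and (8) persist by the identity theorem. ∎

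The next result is motivated by the scale invariant spacing lemma [1], by which the spacings of a scale invariant Poisson process are again Poisson. On zero-sum vectors, the $\Lambda_r$ play the role of factorial cumulants of such spacings. Other characterizations of $\mathrm{beta}(1,\theta)$ through stationary renewal processes appear in [15]. The proof uses neither source.

**Proposition 2.5.** *Assume (M). If $\Lambda_r$ vanishes on $\{z\in\Omega_r:z([r])=0\}$ for every $r\ge3$, then $V\sim\mathrm{beta}(1,\theta)$ for some $\theta>0$.*

*Proof.* Take $z=(x,-x,0,\dots,0)$ in (8), with $0<x<\eta/2$, and put $u=\epsilon_3+\dots+\epsilon_k$. The sum of $\epsilon_S$ over the subsets of $\{3,\dots,k\}$ of size $j$ is $u^j/j!$. Since $k$ is arbitrary, the hypothesis gives the following identity of formal power series in $u$:
$$\begin{aligned}1=\mathbb E\Big[&(1+u+\epsilon_1V^x+\epsilon_2V^{-x})\,W^{\lambda}\\&\times\exp\big\{-\epsilon_1\alpha(1-W^x)-\epsilon_2\beta(1-W^{-x})+\epsilon_1\epsilon_2\gamma\log W\big\}\Big].\end{aligned}\tag{9}$$
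Here $\alpha$ and $\beta$ are formal series in $u$, the number $\gamma=\Lambda_2(x,-x)$ does not depend on $u$, and
$$\lambda=\lambda_1u+\lambda_2u^2,\qquad\lambda_1=\Lambda_1(0),\quad\lambda_2=\Lambda_2(0,0)/2.$$

The part of (9) free of $\epsilon_1,\epsilon_2$ reads $(1+u)\mu(\lambda)=1$. Hence $\lambda_1=-1/\mu'(0)>0$. Moreover, $u(y)=1/\mu(y)-1$ solves $\lambda_1u+\lambda_2u^2=y$ near $y=0$, and so for all $y\ge0$. If $\lambda_2=0$, then $\mu(y)=\lambda_1/(\lambda_1+y)$ and $V\sim\mathrm{beta}(1,\lambda_1)$.

Suppose that $\lambda_2\ne0$. As $u(y)\to\infty$ when $y\to\infty$, we have $\lambda_2>0$ and
$$u(y)=\lambda_2^{-1/2}\big\{(y+y_0)^{1/2}-y_0^{1/2}\big\},\qquad y_0=\lambda_1^2/(4\lambda_2).$$
Thus $\mu$ continues meromorphically to $\operatorname{Re}y>-y_0$, and to no larger half-plane. We derive a contradiction. Fix $x<\min(y_0,\eta/2)$.

The coefficients of $\epsilon_1$ and $\epsilon_2$ in (9) give
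$$(1+u)\alpha=\frac{B(x,\lambda)}{\mu(\lambda)-\mu(\lambda+x)},\qquad(1+u)\beta=\frac{B(-x,\lambda)}{\mu(\lambda)-\mu(\lambda-x)}.$$
By these equations and the identity $(1-W^x)(1-W^{-x})=(1-W^x)+(1-W^{-x})$, the coefficient of $\epsilon_1\epsilon_2$ reduces to
$$(1+u)\gamma\mu'(\lambda)+\alpha B(-x,\lambda+x)+\beta B(x,\lambda-x)=0.$$
Consequently, for $y$ near $0$,
$$-\gamma\frac{\mu'(y)}{\mu(y)^2}=\frac{B(x,y)B(-x,y+x)}{\mu(y)-\mu(y+x)}+\frac{B(-x,y)B(x,y-x)}{\mu(y)-\mu(y-x)}.\tag{10}$$

For an integer $N>y_0+1$, expand
$$V^{\pm x}=\sum_{l<N}\binom{\pm x}{l}(-W)^l+O(W^NV^{-x}).$$
This shows that $B(\pm x,y)-\mu(y)$ continues meromorphically to $\operatorname{Re}y>-y_0-1$. Therefore
$$\Psi(y)=B(x,y-x)-\mu(y-x)+\mu(y)$$
is meromorphic on $\operatorname{Re}y>-y_0$. It is not identically zero, since $0<x<1$ gives
$$\Psi(0)=\mathbb E\{W^{-x}(V^x+W^x-1)\}>0.$$

In (10), the left side, the first fraction on the right and the nonzero factor $B(-x,y)$ are all meromorphic on $\operatorname{Re}y>-y_0$. Hence
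$$1+\frac{B(x,y-x)}{\mu(y)-\mu(y-x)}=\frac{\Psi(y)}{\mu(y)-\mu(y-x)}$$
continues meromorphically to that half-plane, and therefore so does $\mu(y-x)$. This continues $\mu$ to $\operatorname{Re}y>-y_0-x$, a contradiction. ∎

### 2.4 Mixed moments in a sector

We first check the examples of (A). The function $\ell(y)=-\log(1+e^{-y})$ continues holomorphically to $\mathcal D_\delta$ for $\delta\le1/2$, and there $|e^{\ell(y)}|\le C\min(1,e^{\operatorname{Re}y})$.

For the beta law, $\varphi(y)$ is proportional to $e^{a\ell(y)+b\ell(-y)}$. For the logit-normal law it is a Gaussian density. Both satisfy (A) for small $\delta$.

For the probit-normal law, the logit of $V$ is $g(X)$, with $X$ Gaussian and $g$ the logit of the standard normal distribution function. The function $g$ is odd and real analytic, with $g'>0$. The asymptotics of the error function give $g(\sqrt{2w})=w+O(\log|w|)$ for large $w$ with $|\arg w|<\pi/4$. By Rouché's theorem and the inverse function theorem, $g^{-1}$ extends to some $\mathcal D_\delta$, with $g^{-1}(y)^2=\pm2y+O(\log|y|)$ as $\operatorname{Re}y\to\pm\infty$. Its derivative is bounded on a smaller $\mathcal D_\delta$ by Cauchy's estimate, and (A) follows.

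The purpose of (A) is to continue the moments to a sector wider than a half-plane. Let $H(\rho)=-\rho\log\rho-(1-\rho)\log(1-\rho)$.

**Lemma 2.6.** *Under (A) there are $\varepsilon\in(0,\pi/4)$ and $C$ such that the following hold on $\Sigma=\{t\ne0:|\arg t|<\pi/2+\varepsilon\}$.*

*(a) For all $\rho,x,x'\in[0,1]$, the function $e^{tH(\rho)}B(x+\rho t,\,x'+(1-\rho)t)$ continues holomorphically from $t>0$ to $\Sigma$, and is bounded there by $C$.*

*(b) The continuation of $\mu$ satisfies $|1-\mu(t)|\ge\min(1,|t|)/C$.*

*Proof.* Assume $\delta\le1/2$. For $t>0$, the function in (a) equals
$$\int_{\mathbb R}e^{-tQ(y)}e^{x\ell(y)+x'\ell(-y)}\varphi(y)\,dy,\tag{11}$$
where $Q(y)=-H(\rho)-\rho\ell(y)-(1-\rho)\ell(-y)$. We have $Q'=e^\ell-\rho$ and $Q''(y)=1/\{4\cosh^2(y/2)\}$. Both $Q$ and $Q'$ vanish at $y_\rho=\log\{\rho/(1-\rho)\}\in[-\infty,\infty]$.

On the real line put $s=Q/Q'$, with $s(y_\rho)=0$. We claim that
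$$QQ''\le(Q')^2,\qquad 0\le s'\le1,\qquad|s(y)|\le2+|y|.\tag{12}$$
The function $Q''$ is log-concave, and integration from $y_\rho$ preserves log-concavity on either side of $y_\rho$ [16]. So $Q$ is log-concave on each side. This is the first inequality, and the second follows from it.

For the third, assume by symmetry that $y_\rho\le0$. If $y\le y_\rho$, then $|s(y)|\le|y-y_\rho|\le|y|$. On $(y_\rho,0]$ we have $Q''\ge e^\ell/2\ge Q'/2$, and integration gives $s\le2$. For $y\ge0$ use $s'\le1$.

Let $\kappa=\delta/3$. By (12), the contour $y\mapsto y-\mathrm i\kappa s(y)$ lies in $\mathcal D_\delta$. In that domain
$$|Q''(y+\mathrm iy')|=\frac1{2(\cosh y+\cos y')}\le2Q''(y),$$
as one sees by treating $|y|\le2$ and $|y|>2$ separately. Taylor's formula and (12) give
$$\big|Q(y-\mathrm i\kappa s(y))-(1-\mathrm i\kappa)Q(y)\big|\le\kappa^2s(y)^2Q''(y)\le\kappa^2Q(y).$$
Thus the nonzero values of $Q$ on the contour have argument in $[-2\kappa,-\kappa/2]$. The same estimate with smaller $\kappa$ gives $\operatorname{Re}Q\ge0$ between the contour and the real line.

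By (A), we may move the integral (11) to this contour. There $\operatorname{Re}(tQ)\ge0$ whenever $-\pi/4<\arg t<\pi/2+\kappa/2$. For these $t$ the integral is holomorphic and bounded uniformly in $\rho,x,x'$. The conjugate contour handles the conjugate sector. This proves (a) for any $\varepsilon\le\kappa/2$.

For (b) take $\rho=x=x'=0$. Dominated convergence on the two contours shows that $\mu(t)\to0$ as $t\to\infty$, uniformly in $|\arg t|\le\pi/2+\kappa/4$. Together with (4), this shows that $1-\mu$ has finitely many zeros in that sector. None of them lies in $\{\operatorname{Re}t\ge0,\ t\ne0\}$, where $|\mu|<1$ because $V$ has a density. A sufficiently small $\varepsilon$ gives (b). ∎

### 2.5 Proof of Theorem 1.1

*Part (ii).* By Proposition 2.5, some $\Lambda_r$ with $r\ge3$ is not identically zero on the zero-sum hyperplane. It is then nonzero on a relatively open set of real points of that hyperplane. Genericity excludes only finitely many proper subspaces, so there is a generic $\zeta\in\mathbb Z^r$ for which $s\mapsto\Lambda_r(s\zeta)$ is not identically zero.

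Put $\Phi_m(x)=\Lambda_r(x/(Km))$, with $K$ a large fixed integer. A zero of $s\mapsto\Lambda_r(s\zeta)$ at the origin has finite order, so the bounds required in Lemma 2.3 hold. It remains to prove the following claim, whose case $k=r$ also supplies $\Phi_m(\zeta)$.

*Claim: $Z_{\Lambda_r}(z)$ is computable for admissible $z\in D^{-1}\mathbb Z^k$ with $k=rm$ and $\max|z_j|\le\eta/(8k)$.*

Put $R=\eta/(2k)$. For $|t|<R$, let $F(t)$ be the right side of (5) at $z+t\mathbf 1$. It is meromorphic, and equals $p(z+t\mathbf 1)$ for $R/4<t<R$. By (7),
$$F(t)=\sum_\pi\prod_{S\in\pi}\frac{\Lambda_{|S|}(z_S+t\mathbf 1)}{z(S)+t|S|}.$$
By admissibility a partition has at most $m$ zero-sum blocks, and if it has $m$ they all have size $r$. Hence
$$\lim_{t\to0}t^mF(t)=r^{-m}Z_{\Lambda_r}(z).$$

To remove the other poles, let $\Xi=\{j/(Dl):1\le l\le k,\ 0<|j|\le D\}$ and
$$G(t)=t^mF(t)\prod_{\xi\in\Xi}(t-\xi)^k.$$
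By (4), each term of (5) is bounded by $C^k\prod_j|t-\xi_j|^{-1}$, where $\xi_j=-z(A_j)/j\in\Xi\cup\{0\}$. By admissibility at most $m$ of the $\xi_j$ are zero. So $G$ is holomorphic for $|t|<R$ and bounded by $M=k!\,C^k2^{k|\Xi|}$.

The subroutine supplies $G$ at $t_l=R(1+l/J)/4$, for $1\le l\le J$. Apply Lemma 2.1 in the variable $w=(R+t)/(R-t)$, with $w_0=1$. Each factor of $\Pi(w_0)$ has modulus $t_l/R\le1/2$, so we obtain $G(0)$ with error $M2^{-J}$. Since
$$G(0)=r^{-m}Z_{\Lambda_r}(z)\prod_{\xi\in\Xi}(-\xi)^k,$$
and the last product is a nonzero rational number with polynomially many digits, the claim follows.

*Part (i).* The preceding argument evaluates $p$ only at positive rational vectors with sum at most $1$. It therefore suffices to show that, under (A), these values are computable from the EPPF.

Let $z\in D^{-1}\mathbb Z^k$ be such a vector, with $D\ge2$. Put
$$v=D(z+\mathbf 1),\qquad t_0=\frac1{4D^2},\qquad x=z-t_0v,\qquad F(t)=p(x+tv).$$
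Then $v$ is an integer vector, $1/(2D)\le x_j\le z_j$, and $F(t_0)=p(z)$. At $t_l=t_0+l-1/D$, for $l\ge1$, the vector $x+t_lv=lv-\mathbf 1$ has positive integer coordinates. So $F(t_l)$ is a value of the EPPF.

Apply Lemma 2.6(a) to the $j$th numerator in (5), with $\rho_j=v_{\sigma(j)}/v(A_j)$ and with $t\,v(A_j)$ in place of $t$. The exponents telescope:
$$\sum_{j=1}^kv(A_j)H(\rho_j)=v([k])\log v([k])-\sum_{j=1}^kv_j\log v_j=:E.$$
In particular, $E$ does not depend on $\sigma$.

For $t\in\Sigma$, the point $x(A_j)+t\,v(A_j)$ lies in $\Sigma$ and has modulus at least $x(A_j)\cos\varepsilon\ge1/(4D)$. Lemma 2.6(b) then controls the denominators. It follows that $e^{tE}F(t)$ continues holomorphically to $\Sigma$ and is bounded there by $M=k!\,(CD)^k$.

Fix a rational $\beta\in(0,1)$ with $\pi/(2\beta)\le\pi/2+\varepsilon$, so that $t=w^{1/\beta}$ maps $\mathbb H$ into $\Sigma$. Apply Lemma 2.1 to $e^{tE}F(t)$ in the variable $w$, with $w_l=t_l^\beta$. Since $w_0\le w_l\le J^\beta$, the error is at most
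$$M\exp\big(-\tfrac12t_0^\beta J^{1-\beta}\big).$$
Because $\beta<1$, this is below $2^{-L}$ for some $J$ polynomial in $k$, $D$ and $L$. The sample sizes queried and the exponents $t_lE$ are polynomially bounded as well. Hence $p(z)$ is computable. ∎

### 2.6 Proof of Theorem 1.2

The case $a+d=1$ is (2). Put $c=a+d\ne1$ and $b_i=b+(i-1)d$, and define
$$T_c(x)=\sum_\sigma\prod_{j=1}^kx(A_j)^{-c}.$$
We first recover $T_c$ from the EPPF, and then show that it is hard.

*Step 1: $T_c$ is computable at positive integer vectors.* For labels $i_1,\dots,i_k$ in (1), let $h$ be the largest label and let $N_i=\sum_{j:i_j>i}n_j$. The beta moments and the relation $a+b_{i+1}=b_i+c$ give
$$p(n_1,\dots,n_k)=\frac{\prod_j(a)_{n_j}}{(a+b)_n}\,q(n_1,\dots,n_k),$$
where
$$q=\sum_{\text{labels}}\ \prod_{i<h}g_i(N_i),\qquad g_i(N)=\frac{(b_i)_N}{(b_i+c)_N}.$$
For a positive integer vector $x$, the function $F(t)=t^{c(k-1)}q(tx)$ is therefore computable at positive integers $t$. Put
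$$\gamma_i=\frac{\Gamma(b_i+c)}{\Gamma(b_i)},\qquad F_\infty=\gamma_1\cdots\gamma_{k-1}\,x([k])^c\,T_c(x).$$
The $\gamma_i$ are computable and satisfy $1/C\le\gamma_i\le(Ci)^c$, so it suffices to compute $F_\infty$. We do this by approximating $F$ with a function to which Lemma 2.2 applies.

Take integers $J\ge1$ and $K\ge\max(J,k,2)$, and let $R=C_0JK^2$, with $C_0$ a large fixed integer.

Consider first the terms with $h>K$, for an integer $t\in(R,3R]$. For $i<h$ we have $N_i\ge t$, so for some constant $c_1>0$,
$$g_i(N_i)\le\prod_{l=0}^{t-1}\Big(1-\frac c{b_i+c+l}\Big)\le\exp\Big(-\frac{c_1t}{i+t}\Big).$$
Hence $\prod_{i<h}g_i(N_i)\le y_h^{-c_1t}$, where $y_h=(h+t)/(1+t)$. At most $h^k\le(1+t)^ky_h^k$ label vectors have maximum $h$, and $c_1t/2\ge k+2$ by the choice of $C_0$. These terms therefore contribute to $F(t)$ at most
$$t^{ck}(1+t)^k\,y_{K+1}^{-c_1t/2}\sum_{h\ge1}y_h^{-2}\le K^{Ck}e^{-K/C}.\tag{13}$$

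For the other terms, write $g_i(N)=\gamma_i\Gamma(s)/\Gamma(s+c)$ with $s=N+b_i$, and use
$$\frac{\Gamma(s)}{\Gamma(s+c)}=\frac1{\Gamma(c)}\int_0^\infty e^{-sy}y^{c-1}\chi(y)\,dy,\qquad\chi(y)=\Big(\frac{1-e^{-y}}y\Big)^{c-1}.$$
The function $\chi$ is holomorphic for $|y|<2\pi$, and $0<\chi(y)\le1+y$ for $y>0$. Its Taylor coefficients thus satisfy $|\chi_l|\le C$ and
$$\Big|\chi(y)-\sum_{l<K}\chi_ly^l\Big|\le Cy^K\qquad(y>0),$$
as follows by separating $y\le2$ from $y>2$. Define
$$\tilde g_i(N)=\gamma_iN^{-c}(1+b_i/N)^{-c}\sum_{l<K}\frac{\chi_l\,(c)_l}{(N+b_i)^l}.$$
For $i\le K$, this is holomorphic in $\log N$ on $|N|>R$, and
$$\tilde g_i(N)=\gamma_iN^{-c}\{1+O(K/|N|)\}.\tag{14}$$
At integers $N>R$, the remainder bound gives $g_i(N)=\tilde g_i(N)\{1+O(2^{-K})\}$.

Let $G(w)$ be obtained from $F(t)$ by keeping the terms with $h\le K$, replacing $g_i$ by $\tilde g_i$, and setting $t=Re^w$. It is holomorphic on $\mathbb H$. By (14), its terms with $h=k$ sum to $F_\infty\{1+O(e^{-\operatorname{Re}w})\}$, where $F_\infty\le k!\,(Ck)^{ck}$. A term with $h>k$ has modulus at most
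$$C(Ck)^{ck}(CK/|t|)^{c(h-k)}\le C(Ck)^{ck}\,2^{k-h}e^{-c\operatorname{Re}w},$$
and there are at most $h^k$ such terms for each $h$. So $G$ satisfies the hypothesis of Lemma 2.2 with $G_\infty=F_\infty$, $\vartheta=\min(c,1)$ and $M=(2k)^{Ck}$. This bound does not depend on $J$ or $K$.

The same termwise estimates and (13) give
$$|F(t)-G(\log(t/R))|\le K^{Ck}e^{-K/C}\tag{15}$$
at the integers $t=R(2+l/J)$, $1\le l\le J$. Given $L$, first choose $J$ and the $\omega_l$ by Lemma 2.2. Then choose $K$, of polynomial size, so that the right side of (15) times $\sum|\omega_l|$ is below $2^{-L}$. This computes $F_\infty$ within $2^{1-L}$.

*Step 2: from $T_c$ to zero-sum triples.* Take $r=3$ and, with principal powers, define
$$\Phi(x_1,x_2,x_3)=\sum_{l\ne l'}(\mathrm ix_l)^{-c}(-\mathrm ix_{l'})^{-c}.$$
This function is symmetric, and holomorphic where all $\operatorname{Re}x_l\ne0$. We show that $Z_\Phi(z)$ is computable for admissible rational $z$. By homogeneity we may assume that $z\in\mathbb Z^k$, with $k=3m$.

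Put $U=\sum|z_j|$ and
$$f(t)=\sum_\sigma\prod_{j=1}^k\{j+t\,z(A_j)\}^{-c}.$$
The branch cuts lie in $\{t\in\mathbb R:|t|\ge1/U\}$. The sector $|\operatorname{Re}t|<\operatorname{Im}t+1/(2U)$ is at distance at least $1/(3U)$ from this set. So $f$ is holomorphic on the sector and bounded there by $M=k!\,(3U)^{ck}$.

At $t_l=l/(4UJ)$, $1\le l\le J$, Step 1 supplies
$$f(t_l)=(4UJ)^{ck}\,T_c(4UJ\,\mathbf 1+lz).$$
The map $w=\{1/(2U)-\mathrm it\}^2$ takes the sector onto $\mathbb H$, and $\operatorname{Re}w_l\ge3/(16U^2)$. For rational $y\in[4k,6k]$, Lemma 2.1 gives $f(\mathrm iy)$ with error at most $M\exp\{-J/(Ck^2U^2)\}$. These values are therefore computable.

Let $m_\sigma\le m$ be the number of indices $j\ge1$ with $z(A_j)=0$. For $y>2k$,
$$y^{c(k-m)}f(\mathrm iy)=\sum_\sigma y^{-c(m-m_\sigma)}\prod_{j:\,z(A_j)=0}j^{-c}\prod_{j:\,z(A_j)\ne0}\{\mathrm iz(A_j)\}^{-c}\Big\{1+\frac j{\mathrm iy\,z(A_j)}\Big\}^{-c}.$$
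With $y=2ke^w$, the right side is holomorphic on $\mathbb H$. It satisfies the hypothesis of Lemma 2.2 with $\vartheta=\min(c,1)$ and $M=k!\,C^k$. The nodes of that lemma correspond to rational $y\in[4k,6k]$, so the limit as $y\to\infty$ is computable.

Only the orderings with $m_\sigma=m$ contribute to the limit. These list the zero-sum triples of a partition one after another, in any of $m!$ orders. Summing over the orders within a triple gives $\Phi$. Hence the limit is
$$m!\,(3^mm!)^{-c}\,Z_\Phi(z),$$
and $Z_\Phi(z)$ is computable.

*Step 3: the weight does not vanish identically.* For $x_1,x_2>0$ and $x_3=-x_1-x_2$, direct calculation gives
$$\Phi(x_1,x_2,x_3)=2|x_1x_2x_3|^{-c}\big\{(x_1+x_2)^c+\cos(\pi c)(x_1^c+x_2^c)\big\}.$$
Suppose the expression in braces vanished identically. Letting $x_2\to0$ would give $\cos(\pi c)=-1$, and then $x_1=x_2$ would give $2^c=2$. Since $c\ne1$, there is a generic $\zeta\in\mathbb Z^3$ with $\Phi(\zeta)\ne0$. Lemma 2.3, with $\Phi_m=\Phi$, completes the proof. ∎

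## 3 Concluding remarks

The EPPF of the normalized inverse Gaussian process is a product times a sum of $n$ incomplete gamma functions [11]. Theorems 1.1(i) and 1.2 show that, unless $\mathrm{FP}=\#\mathrm P$, their classes contain no new prior with an efficient formula of this or any other kind. In this sense they support the turn to dependent weights in [3].

Some relation between the laws of successive weights is needed for such a conclusion. Let $V_1$ have a beta law with rational parameters, and let the remaining weights be $\mathrm{beta}(1,\theta)$ with $\theta$ rational, all independent. Conditioning on $V_1$, as in (6), writes the EPPF as a sum of $k+1$ explicit products. Yet by [14] this prior is not invariant under size-biased permutation unless $V_1\sim\mathrm{beta}(1,\theta)$.

The theorems concern evaluation in time polynomial in the number of digits. They do not exclude approximations, by simulation or otherwise, whose cost is polynomial in the reciprocal of the relative error.

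Finally, condition (A) is used only to pass from integer to rational arguments. Whether Theorem 1.1(i) holds for every law of $V$ other than $\mathrm{beta}(1,\theta)$ is left open.

## References

[1] Arratia, R. (1998). On the central role of the scale invariant Poisson processes on $(0,\infty)$. In *Microsurveys in Discrete Probability*. American Mathematical Society, Providence. arXiv:1611.05572.

[2] Bosboom, J., Demaine, E. D., Demaine, M. L., Hesterberg, A., Kimball, R. and Kopinsky, J. (2020). Path puzzles: discrete tomography with a path constraint is hard. *Graphs Combin.* **36**, 251–267. arXiv:1803.01176.

[3] Favaro, S., Lijoi, A. and Prünster, I. (2012). On the stick-breaking representation of normalized inverse Gaussian priors. *Biometrika* **99**, 663–674.

[4] Gil-Leyva, M. F., Lijoi, A., Mena, R. H. and Prünster, I. (2026). Markov stick-breaking processes. arXiv:2601.16561.

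[5] Gnedin, A. (2004). Three sampling formulas. *Combin. Probab. Comput.* **13**, 185–193.

[6] Gnedin, A., Haulk, C. and Pitman, J. (2010). Characterizations of exchangeable partitions and random discrete distributions by deletion properties. In *Probability and Mathematical Genetics*. Cambridge University Press. arXiv:0909.3642.

[7] Gnedin, A. and Pitman, J. (2005). Regenerative composition structures. *Ann. Probab.* **33**, 445–479.

[8] Gnedin, A. and Pitman, J. (2006). Exchangeable Gibbs partitions and Stirling triangles. *J. Math. Sci.* **138**, 5674–5685.

[9] Ishwaran, H. and James, L. F. (2001). Gibbs sampling methods for stick-breaking priors. *J. Amer. Statist. Assoc.* **96**, 161–173.

[10] Lee, J., Quintana, F. A., Müller, P. and Trippa, L. (2013). Defining predictive probability functions for species sampling models. *Statist. Sci.* **28**, 209–222.

[11] Lijoi, A., Mena, R. H. and Prünster, I. (2005). Hierarchical mixture modeling with normalized inverse-Gaussian priors. *J. Amer. Statist. Assoc.* **100**, 1278–1291.

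[12] McCloskey, J. W. (1965). *A model for the distribution of individuals by species in an environment*. Ph.D. thesis, Michigan State University.

[13] Pitman, J. (1995). Exchangeable and partially exchangeable random partitions. *Probab. Theory Related Fields* **102**, 145–158.

[14] Pitman, J. (1996). Random discrete distributions invariant under size-biased permutation. *Adv. Appl. Probab.* **28**, 525–539.

[15] Pitman, J. and Yakubovich, Y. (2018). Gaps and interleaving of point processes in sampling from a residual allocation model. arXiv:1804.10248.

[16] Prékopa, A. (1973). On logarithmic concave measures and functions. *Acta Sci. Math. (Szeged)* **34**, 335–343.

[17] Rodríguez, A. and Quintana, F. A. (2015). On species sampling sequences induced by residual allocation models. *J. Statist. Plann. Inference* **157–158**, 108–120.

[18] Sethuraman, J. (1994). A constructive definition of Dirichlet priors. *Statist. Sinica* **4**, 639–650.

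[19] Valiant, L. G. (1979). The complexity of enumeration and reliability problems. *SIAM J. Comput.* **8**, 410–421.

[20] Walsh, J. L. (1935). *Interpolation and Approximation by Rational Functions in the Complex Domain*. American Mathematical Society, New York.
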